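\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{mydef}{Definition}
\newtheorem{mypro}{Proposition}
\newtheorem{myass}{Assumption}
\newtheorem{myrem}{Remark}
\newtheorem{mylem}{Lemma}
\newtheorem{mythr}{Theorem}
\newcommand{\col}{\mathrm{col}}
\newcommand{\blk}{\mathrm{blkdiag}}

\begin{document}
\title{\LARGE A Test-Vector Proof of the Yang--Lyu--Shi--Shi Conditions for Data-Driven Event-Triggered and Sparse Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the three synthesis theorems of Yang, Lyu, Shi, and Shi on event-triggered control (ETC) of unknown discrete-time linear systems with relative triggering thresholds. Each theorem assumes that a matrix inequality built from noisy data is feasible. The conclusions, valid for every system in a data-based uncertainty set, are asymptotic stability without process noise, uniformly ultimately bounded (UUB) behavior under bounded process noise, and an $H_\infty$ bound. The original argument repeatedly applies Schur complements and the matrix S-lemma. We instead evaluate the given matrix inequality at one explicit vector formed from the closed-loop signals. A single computation then yields all three theorems under their original hypotheses, including a singular case that the original argument leaves out. The same computation certifies every feasible point of the associated sparsity-promoting programs.
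\end{abstract}

\section{Introduction}
Communication and computation are both scarce in networked control systems (NCSs). Event-triggered control (ETC) saves the former by sending a signal only when the receiver's copy has become too inaccurate \cite{tabuada,heemels}. Sparse control saves the latter by using a gain with few nonzero entries \cite{lin}.

When no model is available, a design must work for all systems that are compatible with the recorded data. Van Waarde et al. \cite{waarde} turned this requirement into a linear matrix inequality (LMI) through a matrix S-lemma, and Bisoffi et al. \cite{bisoffi} treated pointwise noise bounds with one multiplier per sample. Data-driven ETC was developed by De Persis et al. \cite{persis}, Wang et al. \cite{wang}, and Feng et al. \cite{feng}, among others.

Yang, Lyu, Shi, and Shi \cite{yang} combined these directions for a loop with event triggering on both the sensor and the actuator channel. Their basic result, \cite[Theorem 1]{yang}, is a data-based LMI that guarantees stability. Their Theorems 2 and 3 extend it to uniformly ultimately bounded (UUB) behavior and to $H_\infty$ performance. The proof of the first theorem uses two matrix bounds, a congruence, four Schur complements, and two applications of the S-lemma. The second needs a longer chain of the same kind, and the proof of the third is omitted. We know of no other proofs of these theorems.

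The contributions of this paper are the following.
\begin{enumerate}
\item We exhibit one vector at which the LMI of \cite[Theorem 1]{yang} gives the Lyapunov decrease directly. The only auxiliary estimate is Young's inequality.
\item The same vector proves the UUB theorem, and appending two components proves the $H_\infty$ theorem. A small change of the vector covers the sparsity-promoting programs of \cite{yang}.
\item The proof includes a boundary case that the statements in \cite{yang} allow but their proofs do not treat, in which a multiplier vanishes and the slack matrix may be singular.
\end{enumerate}

The sufficient conditions themselves are due to \cite{yang}, and the principles behind our argument are classical. Multiplying an analysis LMI by a vector of signals is standard \cite{boyd}. Placing the successor state in that vector is familiar from de Oliveira and Skelton \cite{skelton} and, in data-driven ETC, from \cite{wang}. Our choice of the first component is the quadratic case of the convex conjugacy between storage functions of a system and of its transpose, studied by Goebel et al. \cite{goebel}. A matrix form of this duality is used for data-driven analysis in \cite{dissip}. Slack blocks of the form $G+G^\top-X$ go back to de Oliveira et al. \cite{oliveira}. What we add is the particular vector, which handles the data, both triggering errors, and the disturbance at once.

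Section~\ref{sec:pre} describes the setting. Section~\ref{sec:main} introduces the test vector and states the results, which are proved in the Appendix. Section~\ref{sec:ex} contains an example and a comparison with the original proofs, and Section~\ref{sec:con} concludes.

\textit{Notations}: The norm $\|\cdot\|$ is Euclidean. We write $\col(\cdot)$ for vertical stacking and $\blk(\cdot)$ for a block diagonal matrix. For symmetric $X$, the relations $X\succeq0$ and $X\succ0$ mean positive semidefinite and positive definite. A block marked $*$ is determined by symmetry.

\section{Preliminaries}\label{sec:pre}
\subsection{Event-Triggered Control in NCSs}
The setting is that of \cite{yang}. The plant and its performance output are
\begin{equation}\label{plant}
x^+=Ax+B\hat u+Ed,\qquad y=Cx+D\hat u,
\end{equation}
where $x=x(k)\in\mathbb{R}^{n_x}$, $x^+=x(k+1)$, $\hat u\in\mathbb{R}^{n_u}$ is the applied input, and $d\in\mathbb{R}^{n_d}$ is the process noise. The matrices $C,D,E$ are known, while the true value $(A_*,B_*)$ of $(A,B)$ is not.

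The controller stores a copy $\hat x$ of the state and computes $u=K\hat x$. The actuator stores a copy $\hat u$ of $u$. Fix thresholds $\sigma_x,\sigma_u>0$. Both copies are exact at $k=0$. Afterwards, $\hat x$ is reset to $x$ whenever $\|x-\hat x\|>\sigma_x\|x\|$, and $\hat u$ is reset to $u$ whenever $\|u-\hat u\|>\sigma_u\|u\|$. After any resets, the errors $e_x\triangleq x-\hat x$ and $e_u\triangleq u-\hat u$ therefore satisfy
\begin{equation}\label{loop}
\begin{aligned}
u&=K(x-e_x), &\quad \|e_x\|&\le\sigma_x\|x\|,\\
\hat u&=u-e_u, &\quad \|e_u\|&\le\sigma_u\|u\|.
\end{aligned}
\end{equation}
We use nothing about the mechanism beyond \eqref{loop}.

\subsection{Problem Formulation}
Three properties of the closed loop \eqref{plant}--\eqref{loop} are of interest.

\begin{mydef}
The closed loop with $d=0$ is \emph{asymptotically stable} if $x(k)\to0$ from every initial state.
\end{mydef}

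\begin{mydef}
The closed loop is \emph{UUB} in a compact set $\mathcal{S}$ if every trajectory lies in $\mathcal{S}$ from some time on.
\end{mydef}

\begin{mydef}
The closed loop has \emph{$H_\infty$ norm at most $\gamma$} if $\sum_{k\ge0}\|y(k)\|^2\le\gamma^2\sum_{k\ge0}\|d(k)\|^2$ whenever $x(0)=0$ and $d$ is square-summable.
\end{mydef}

The problem is to show that the matrix inequalities of \cite{yang} imply these properties for every pair $(A,B)$ in the uncertainty set $\Sigma$ defined below.

\section{Main Results}\label{sec:main}
We first recall the set $\Sigma$, and then treat stability, UUB behavior, $H_\infty$ performance, and sparse controllers. Throughout, we use Young's inequality
\begin{equation}\label{young}
2v^\top w\le s\|v\|^2+\|w\|^2/s,\qquad s>0,
\end{equation}
which is a rearrangement of $\|sv-w\|^2\ge0$.

\subsection{Data Collection}
An offline experiment on $x(i+1)=A_*x(i)+B_*u(i)+Ed(i)$ records $x_m(i)=x(i)+\delta_x(i)$ for $0\le i\le T$ and $u_m(i)=u(i)+\delta_u(i)$ for $0\le i<T$.

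\begin{myass}\label{ass}
During the experiment, $\|d(i)\|\le\epsilon_d$, $\|\delta_x(i)\|\le\epsilon_x$, and $\|\delta_u(i)\|\le\epsilon_u$, where $\epsilon_d,\epsilon_x,\epsilon_u>0$ are known.
\end{myass}

For $0\le i<T$, put
\begin{align*}
z_i&\triangleq\col\big(x_m(i+1),-x_m(i),-u_m(i)\big),\\
\Psi_i&\triangleq4\,\blk(\epsilon_d^2EE^\top+\epsilon_x^2I,\ \epsilon_x^2I,\ \epsilon_u^2I)-z_iz_i^\top.
\end{align*}
Let $\Sigma$ be the set of pairs $(A,B)$ such that
\begin{equation}\label{sigma}
\zeta^\top\Psi_i\zeta\ge0,\qquad\zeta=\col(p,A^\top p,B^\top p),
\end{equation}
for all $p\in\mathbb{R}^{n_x}$ and all $0\le i<T$. This is the set in \cite[Eq.~(20)]{yang}, written in terms of quadratic forms. The next fact, also from \cite{yang}, is needed only to apply the theorems to the true plant.

\begin{mylem}\label{lem:true}
Under Assumption~\ref{ass}, $(A_*,B_*)\in\Sigma$.
\end{mylem}
\textit{Proof}: See Appendix~\ref{app:true}.

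\subsection{Stability Analysis Without Process Noise}
The three theorems share the decision variables
\begin{equation}\label{vars}
\begin{gathered}
\bar P\succ0,\quad L\in\mathbb{R}^{n_u\times n_x},\quad G\in\mathbb{R}^{n_u\times n_u},\\
a,b\ge0,\quad\theta_0,\ldots,\theta_{T-1}\ge0,
\end{gathered}
\end{equation}
where $\bar P$ is $n_x\times n_x$. These determine
\begin{equation*}
P=\bar P^{-1},\qquad K=LP,\qquad V(x)=x^\top Px.
\end{equation*}
For a scalar $c$, define
\begin{equation}\label{M}
\mathcal{M}(c)\triangleq\begin{bmatrix}
\mathcal{T}&\mathcal{B}_1&0\\
*&\Delta_1(c)&\mathcal{B}_2\\
*&*&\Delta_2
\end{bmatrix},
\end{equation}
where
\begin{gather*}
\mathcal{T}=\blk(\bar P,0,0)-\textstyle\sum_{i=0}^{T-1}\theta_i\Psi_i,\\
\mathcal{B}_1=\begin{bmatrix}0&0&0\\ \bar P&0&0\\ L&-L&-G\end{bmatrix},\qquad
\mathcal{B}_2=\begin{bmatrix}L^\top&\bar P\\ -L^\top&0\\ 0&0\end{bmatrix},\\
\Delta_1(c)=\blk(c\bar P,\ 2\bar P-aI,\ G+G^\top-bI),\\
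\Delta_2=\blk(b\sigma_u^{-2}I,\ a\sigma_x^{-2}I).
\end{gather*}

Consider one step of the closed loop. Although \eqref{sigma} holds for every $p$, we need it in only one direction, the maximizer in $V(x^+)=\max_p(2p^\top x^+-p^\top\bar Pp)$. The other components of the test vector are chosen so that $\mathcal{B}_1$ and $\mathcal{B}_2^\top$ return the signals $x$, $\hat u$, and $u$. This leads to
\begin{equation}\label{xi}
\begin{aligned}
\xi&=\col(\zeta,-\eta,\omega), &\quad p&=Px^+,\\
\zeta&=\col(p,A^\top p,B^\top p), &\quad \eta&=\col(Px,Pe_x,g).
\end{aligned}
\end{equation}

\begin{mylem}\label{lem:key}
Suppose that the variables \eqref{vars} satisfy $\mathcal{M}(c)\succeq0$. Let $(A,B)\in\Sigma$, and let \eqref{plant}--\eqref{loop} hold. Then there are vectors $g$ and $\omega$, with $Gg=e_u$, for which the vector $\xi$ in \eqref{xi} satisfies
\begin{equation}\label{key}
\xi^\top\mathcal{M}(c)\,\xi\le cV(x)-V(x^+)+2p^\top Ed.
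\end{equation}
\end{mylem}
\textit{Proof}: See Appendix~\ref{app:key}.

The left side of \eqref{key} is nonnegative, and this gives the main theorem. In \cite{yang}, the scalars $(a,b)$ are called $(\bar\alpha_1,\bar\alpha_2)$.

\begin{mythr}[{\cite[Theorem 1]{yang}}]\label{thm1}
Let $d=0$ and $\beta\in(0,1)$. If the variables \eqref{vars} satisfy $\mathcal{M}(\beta)\succeq0$, then for every $(A,B)\in\Sigma$ the closed loop with $K=L\bar P^{-1}$ obeys $V(x^+)\le\beta V(x)$ and is asymptotically stable.
\end{mythr}
\textit{Proof}: See Appendix~\ref{app:thm1}.

\subsection{UUB Analysis with Bounded Process Noise}
When $d\neq0$, the last term of \eqref{key} must be absorbed. A margin in the leading $n_x\times n_x$ block of $\mathcal{M}(c)$ does this. The scalars $(\alpha,\mu,a,b)$ below are $(\alpha_1,\bar\alpha_2,\bar\alpha_3,\bar\alpha_4)$ in \cite{yang}.

\begin{mythr}[{\cite[Theorem 2]{yang}}]\label{thm2}
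Let $\|d(k)\|\le\epsilon_d$ for all $k$, and let $\beta\in(0,1)$. Suppose that the variables \eqref{vars} and scalars $\alpha\in(0,1]$, $\mu\ge\epsilon_d^2/\alpha$ satisfy
\begin{equation}\label{lmi2}
\mathcal{M}(\beta-\alpha)-\blk(\mu EE^\top,0)\succeq0.
\end{equation}
Then for every $(A,B)\in\Sigma$ the closed loop with $K=L\bar P^{-1}$ obeys
\begin{equation}\label{iss}
V(x^+)\le(\beta-\alpha)V(x)+\alpha
\end{equation}
and is UUB in the invariant set $\mathcal{S}=\{x:V(x)\le1\}$.
\end{mythr}
\textit{Proof}: See Appendix~\ref{app:thm2}.

The range of $\alpha$ is written as $[0,1]$ in \cite{yang}, but the constraint $\mu\ge\epsilon_d^2/\alpha$ excludes $\alpha=0$ there as well.

\subsection{$H_\infty$ Performance Analysis}
The third condition adds one block row and column for $y$ and one for $d$. Here $(a,b)$ are again $(\bar\alpha_1,\bar\alpha_2)$ in \cite{yang}. Let
\begin{equation*}
\Xi_1=\col(E,0,0),\quad
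\Xi_2=\begin{bmatrix}C\bar P+DL&-DL&-DG\end{bmatrix}^\top.
\end{equation*}

\begin{mythr}[{\cite[Theorem 3]{yang}}]\label{thm3}
Suppose that the variables \eqref{vars} and $\gamma\ge0$ satisfy
\begin{equation}\label{lmi3}
\begin{bmatrix}
\mathcal{T}&\mathcal{B}_1&0&0&\Xi_1\\
*&\Delta_1(1)&\Xi_2&\mathcal{B}_2&0\\
*&*&I&0&0\\
*&*&*&\Delta_2&0\\
*&*&*&*&\gamma^2I
\end{bmatrix}\succeq0.
\end{equation}
Then for every $(A,B)\in\Sigma$ the closed loop with $K=L\bar P^{-1}$ obeys
\begin{equation}\label{diss}
V(x^+)-V(x)\le\gamma^2\|d\|^2-\|y\|^2
\end{equation}
and has $H_\infty$ norm at most $\gamma$.
\end{mythr}
\textit{Proof}: See Appendix~\ref{app:thm3}.

\begin{myrem}
The statement in \cite{yang} also assumes $\|d(k)\|\le\epsilon_d$ in closed loop, which Theorem~\ref{thm3} does not need. None of the three proofs uses richness of the data or boundedness of $\Sigma$.
\end{myrem}

\subsection{Sparse Controllers}
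To penalize the entries of $K$, Algorithms 1--3 of \cite{yang} use $P\succ0$, $K$, and a symmetric matrix $Y$ as variables in place of $\bar P$ and $L$. For a given $\tilde P\succ0$, they impose
\begin{equation}\label{lin}
Y\preceq2\tilde P^{-1}-\tilde P^{-1}P\tilde P^{-1},
\end{equation}
together with the matrix inequality of Theorem~\ref{thm1}, \ref{thm2}, or \ref{thm3} formed from the blocks
\begin{equation}\label{sparse}
\begin{gathered}
\mathcal{T}=\blk(Y,0,0)-\textstyle\sum_{i}\theta_i\Psi_i,\quad\Delta_2=b\sigma_u^{-2}I,\\
\mathcal{B}_1=\begin{bmatrix}0&0&0\\ I&0&0\\ K&-K&-G\end{bmatrix},\qquad
\mathcal{B}_2=\begin{bmatrix}K^\top\\ -K^\top\\ 0\end{bmatrix},\\
\Delta_1(c)=\blk(cP-a\sigma_x^2I,\ aI,\ G+G^\top-bI),\\
\Xi_2=\begin{bmatrix}C+DK&-DK&-DG\end{bmatrix}^\top.
\end{gathered}
\end{equation}
The following guarantee is implicit in \cite{yang}. It applies to every feasible iterate, whether or not the algorithms converge.

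\begin{mypro}\label{pro}
Let $P,\tilde P\succ0$ and $a,b,\theta_i\ge0$, and let \eqref{lin} hold. Then Theorems~\ref{thm1}--\ref{thm3} remain true with the blocks \eqref{sparse}, the gain $K$, and $V(x)=x^\top Px$.
\end{mypro}
\textit{Proof}: See Appendix~\ref{app:pro}.

\section{Example and Comparison}\label{sec:ex}
\subsection{Example: A Singular Feasible Point}
The proofs in \cite{yang} invert $b$ and $G$, although the hypotheses allow both to vanish. To see that this can happen, take the scalar plant $A_*=0$, $B_*=E=1$, with $\epsilon_d=\epsilon_x=\epsilon_u=0.1$ and data $x_m=(1,0,1)$, $u_m=(0,1)$. Let $\beta=0.9$ and $\sigma_x=0.5$, with any $\sigma_u>0$. Choose $\bar P=a=1$, $\theta_0=\theta_1=2$, and $L=G=b=0$. After a permutation of coordinates, $\mathcal{M}(\beta)$ equals
\begin{equation*}
\blk\left(\left[\begin{smallmatrix}2.68&-2\\ -2&1.84\end{smallmatrix}\right],\
\left[\begin{smallmatrix}1.84&1&0\\ 1&0.9&1\\ 0&1&4\end{smallmatrix}\right],\ 1,\ 0,\ 0\right).
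\end{equation*}
The first two blocks have positive leading principal minors, so $\mathcal{M}(\beta)\succeq0$. The case $b=0$ forces $K=0$ and has little practical interest, but it belongs to the theorem as stated.

\subsection{Comparison with Existing Literature}
Table~\ref{tab} counts the matrix operations in the proofs of \cite[Appendices C and E]{yang}.

\begin{table}[t]
\centering
\caption{Matrix Operations Used in the Proofs.}\label{tab}
\begin{tabular}{lccc}
\toprule
&\multicolumn{2}{c}{In \cite{yang}}&This paper\\
&Thm.~1&Thm.~2&Thms.~1--3\\
\midrule
Matrix linearization bounds&2&2&0\\
Congruence transformations&1&1&0\\
Schur complements&4&5&0\\
Matrix inversion lemma&0&1&0\\
Calls to the S-lemma&2&3&0\\
\bottomrule
\end{tabular}
\end{table}

In their place, Theorem~\ref{thm1} takes one expansion of a quadratic form and two uses of \eqref{young}. Theorem~\ref{thm2} takes one more use of \eqref{young}, and Theorem~\ref{thm3} adds four terms to the expansion.

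Our proof still discards the nonnegative numbers $\theta_i\zeta^\top\Psi_i\zeta$, which is the idea behind the S-procedure, and \eqref{young} is a completion of squares. The saving comes from never forming an intermediate matrix inequality. The proof in \cite{yang} first eliminates the signals, by inverting a block matrix that contains the gain and both triggering multipliers, so that the S-lemma can act on $(A,B)$. It then reverses the elimination so that the S-lemma can act on the signals. The vector \eqref{xi} depends on the plant and the signals together, so neither step is needed. In the UUB case, the scalar bound \eqref{iss} also replaces separate S-lemma arguments for $V\ge1$ and $V\le1$.

\section{Conclusion}\label{sec:con}
The stability, UUB, and $H_\infty$ theorems of \cite{yang} all follow from the estimate \eqref{key}, obtained by evaluating their common matrix at one vector. The argument covers every feasible point of the nonstrict inequalities and carries over to the sparse designs. It concerns sufficiency only and does not change the conservativeness of the conditions.

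\appendix
\subsection{Proof of Lemma~\ref{lem:true}}\label{app:true}
This is the Cauchy--Schwarz argument of \cite{yang}. For $\zeta=\col(p,A_*^\top p,B_*^\top p)$, the plant equation gives
\begin{equation*}
\zeta^\top z_i=p^\top\big(Ed(i)+\delta_x(i+1)-A_*\delta_x(i)-B_*\delta_u(i)\big).
\end{equation*}
The square of a sum of four numbers is at most four times the sum of their squares. Hence
\begin{align*}
(\zeta^\top z_i)^2\le4\big(&\epsilon_d^2\|E^\top p\|^2+\epsilon_x^2\|p\|^2\\
&+\epsilon_x^2\|A_*^\top p\|^2+\epsilon_u^2\|B_*^\top p\|^2\big),
\end{align*}
which is \eqref{sigma}. $\hfill\square$

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
In a positive semidefinite matrix, a zero diagonal entry forces its whole column to vanish. Thus $a=0$ would force $\bar P=0$, so $a>0$. If $b>0$, then $G+G^\top\succeq bI$ makes $G$ invertible, and we set $g=G^{-1}e_u$. If $b=0$, then $L=0$, so $u=e_u=0$ by \eqref{loop}. In that case we set $g=0$ and read $u/b$ and $\|u\|^2/b$ as zero. In both cases $Gg=e_u$.

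Put $\omega=\col(\sigma_u^2u/b,\ \sigma_x^2x/a)$ and $h=Pe_x$. From $\bar PP=I$, $LP=K$, and \eqref{loop},
\begin{equation}\label{signals}
\mathcal{B}_1\eta=\col(0,x,\hat u),\qquad
\mathcal{B}_2^\top\eta=\col(u,x)=\Delta_2\omega.
\end{equation}
Therefore
\begin{align}
\xi^\top\mathcal{M}(c)\,\xi
&=\zeta^\top\mathcal{T}\zeta-2\zeta^\top\mathcal{B}_1\eta+\eta^\top\Delta_1(c)\eta-\omega^\top\Delta_2\omega\nonumber\\
&=\zeta^\top\mathcal{T}\zeta-2p^\top(Ax+B\hat u)+cV(x)\nonumber\\
&\quad+\big[2h^\top e_x-a\|h\|^2-\sigma_x^2\|x\|^2/a\big]\nonumber\\
&\quad+\big[2g^\top e_u-b\|g\|^2-\sigma_u^2\|u\|^2/b\big].\label{expand}
\end{align}
Both brackets are nonpositive by \eqref{young} and the error bounds in \eqref{loop}; the second is zero if $b=0$. By \eqref{sigma} and $\theta_i\ge0$, we have $\zeta^\top\mathcal{T}\zeta\le p^\top\bar Pp=V(x^+)$. By \eqref{plant}, we have $p^\top(Ax+B\hat u)=V(x^+)-p^\top Ed$. Substituting these into \eqref{expand} gives \eqref{key}. $\hfill\square$

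\subsection{Proof of Theorem~\ref{thm1}}\label{app:thm1}
With $c=\beta$ and $d=0$, Lemma~\ref{lem:key} gives $0\le\beta V(x)-V(x^+)$. Thus $V(x(k))\le\beta^kV(x(0))$, and $x(k)\to0$ because $P\succ0$. $\hfill\square$

\subsection{Proof of Theorem~\ref{thm2}}\label{app:thm2}
Since $\mu>0$, \eqref{lmi2} implies $\mathcal{M}(\beta-\alpha)\succeq0$. Its diagonal block $(\beta-\alpha)\bar P$ shows that $\beta\ge\alpha$. Evaluating \eqref{lmi2} at the vector $\xi$ of Lemma~\ref{lem:key} gives
\begin{equation*}
V(x^+)\le(\beta-\alpha)V(x)+2p^\top Ed-\mu\|E^\top p\|^2.
\end{equation*}
By \eqref{young}, the last two terms sum to at most $\|d\|^2/\mu\le\alpha$, which proves \eqref{iss}. Hence $V(x^+)\le\beta\max\{V(x),1\}$. So $V$ contracts by the factor $\beta$ until the state enters $\mathcal{S}$, which takes finitely many steps, and the state then stays in $\mathcal{S}$. $\hfill\square$

\subsection{Proof of Theorem~\ref{thm3}}\label{app:thm3}
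The matrix $\mathcal{M}(1)$ is a principal submatrix of the matrix in \eqref{lmi3}, so Lemma~\ref{lem:key} applies with $c=1$. Note that $\Xi_1^\top\zeta=E^\top p$ and $\Xi_2^\top\eta=Cx+D\hat u=y$. Evaluating \eqref{lmi3} at $\col(\zeta,-\eta,y,\omega,-d)$ gives
\begin{align*}
0&\le\xi^\top\mathcal{M}(1)\,\xi-2\|y\|^2+\|y\|^2-2p^\top Ed+\gamma^2\|d\|^2\\
&\le V(x)-V(x^+)-\|y\|^2+\gamma^2\|d\|^2,
\end{align*}
which is \eqref{diss}. Sum this over $0\le k<n$, use $x(0)=0$ and $V(x(n))\ge0$, and let $n\to\infty$. $\hfill\square$

\subsection{Proof of Proposition~\ref{pro}}\label{app:pro}
By \eqref{lin},
\begin{equation*}
P^{-1}-Y\succeq(P^{-1}-\tilde P^{-1})P(P^{-1}-\tilde P^{-1})\succeq0,
\end{equation*}
so $\zeta^\top\mathcal{T}\zeta\le V(x^+)$ still holds. Choose $g$ as in Appendix~\ref{app:key}, where $b=0$ now forces $K=0$. Take $\eta=\col(x,e_x,g)$ and $\omega=\sigma_u^2u/b$, with the same convention for $b=0$. Then $\mathcal{B}_1\eta=\col(0,x,\hat u)$ and $\mathcal{B}_2^\top\eta=u=\Delta_2\omega$. Hence \eqref{expand} holds with its first bracket replaced by $a(\|e_x\|^2-\sigma_x^2\|x\|^2)\le0$, and \eqref{key} follows. Moreover, $\Xi_2^\top\eta=y$, and $cP-a\sigma_x^2I\succeq0$ implies $c\ge0$. These are all the facts used in the proofs of Theorems~\ref{thm1}--\ref{thm3}. $\hfill\square$

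\end{document}
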